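# Aug-PDG: The Exact Stepsize Threshold for Convergence from Every Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under nonlinear convex inequality constraints, the known linear convergence guarantee for the augmented primal-dual gradient algorithm (Aug-PDG) needs a stepsize tuned to the initial distance from the solution. This paper asks which stepsize schedules, fixed in advance, work from every initial point. For nonincreasing, nonsummable schedules, the threshold depends on the problem only through the Lipschitz constant $B$ of the constraint map. Global convergence holds if $B^2<\limsup_k 2\ln(\sum_{j<k}\alpha_j)/\sum_{j<k}\alpha_j^2$. If the inequality is reversed, it fails on a fixed smooth, strongly convex, scalar problem. A series test decides the case of equality for regular schedules. In particular, the stepsizes $a/\sqrt k$ work exactly when $aB\le1$. Under quadratic gradient growth and a constraint qualification they give the rate $e^{-c\sqrt k}$, with $c$ independent of the initial point, and no globally convergent nonincreasing schedule improves the order $\sqrt k$.

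## I. Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\tag{1}$$
where $f$ is smooth and the components of $g=(g_1,\dots,g_m)^\top$ are smooth and convex. With $L$ the augmented Lagrangian of (1), Aug-PDG takes the steps
$$x_{k+1}=x_k-\alpha_k\nabla_xL(x_k,\lambda_k),\qquad \lambda_{k+1}=\lambda_k+\alpha_k\nabla_\lambda L(x_k,\lambda_k).\tag{2}$$

Most stability results concern the continuous-time version of (2). For strongly convex objectives, it is globally exponentially stable under affine constraints of full row rank [1], and semi-globally exponentially stable under nonlinear constraints [2]. Necessary conditions for global exponential stability of related flows appear in [3], [4].

In discrete time, Meng and Li [5] studied (2) with a constant stepsize and constraints with bounded gradients. They obtained semi-global linear convergence. Their stepsize bound involves the distance $d_0$ from the initial point to the solution, which the user does not know.

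Multipliers can be controlled by modifying the algorithm, for example by projecting them onto a set computed from a Slater point [6] or by regularizing them [7]. For the unmodified iteration, the classical remedy is the Robbins–Monro rule $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ [8]. The closest work on diminishing stepsizes is [9]. It treats a stochastic version of (2) with bounded constraint values and zero initial multipliers, and gives rates $O(1/\sqrt k)$ and $O(\log k/k)$ in the convex and strongly convex cases. These conditions are sufficient ones. They leave open a basic question:

*How slowly may the stepsizes decrease if (2) is to converge from every initial point, and what is the best resulting rate?*

This paper answers the question for nonincreasing stepsizes. Square summability is replaced by a sharp comparison between $\sum\alpha_j^2$ and $\ln\sum\alpha_j$. Convergence below the threshold is proved under the assumptions of [5], and also for merely convex objectives. Divergence above it is proved for every nonincreasing schedule, however irregular. To the author's knowledge, neither the threshold nor the resulting optimal rate $e^{-\Theta(\sqrt k)}$ has appeared before.

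Section II collects two elementary lemmas. Section III states and proves the results, Section IV treats particular schedules, and Section V concludes.

*Notations.* Norms are Euclidean or spectral, and $[\cdot]_+$ is the componentwise positive part. The Jacobian of $g$ is $G(x)$, and a subscript $\mathcal I$ selects the rows indexed by $\mathcal I$. The letters $c,C$ denote positive constants that may change between lines. They do not depend on $k$ or, unless indicated, on the initial point.

## II. Preliminaries

Fix $\rho>0$ and let
$$L(x,\lambda)=f(x)+\frac{\|[\lambda+\rho g(x)]_+\|^2-\|\lambda\|^2}{2\rho}.$$
For $z=(x,\lambda)$, put
$$p=[\lambda+\rho g(x)]_+,\qquad r=\frac{p-\lambda}{\rho},\qquad F(z)=\big(\nabla f(x)+G(x)^\top p,\,-r\big).$$
Then $F=(\nabla_xL,-\nabla_\lambda L)$, and (2) reads $z_{k+1}=z_k-\alpha_kF(z_k)$. The zeros of $F$ form the set $Z^*$ of Karush–Kuhn–Tucker (KKT) points [5, Lemma 2]. An initial point is any $z_0$ with $\lambda_0\ge0$, and $d_0:=\operatorname{dist}(z_0,Z^*)$.

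**Lemma 1.** For all $z$, $y\in\mathbb R^n$ and $\nu\ge0$,
$$\langle F(z),z-(y,\nu)\rangle\ge\nabla f(x)^\top(x-y)-p^\top g(y)+\nu^\top g(x)+\rho\|r\|^2.\tag{3}$$
For $z^*=(x^*,\lambda^*)\in Z^*$,
$$\langle F(z),z-z^*\rangle\ge(\nabla f(x)-\nabla f(x^*))^\top(x-x^*)-p^\top g(x^*)+\rho\|r\|^2.\tag{4}$$

*Proof.* Since $r=\max\{g(x),-\lambda/\rho\}$ componentwise, $r\ge g(x)$ and $p^\top r=p^\top g(x)$. Hence
$$-r^\top(\lambda-\nu)\ge-p^\top g(x)+\rho\|r\|^2+\nu^\top g(x).$$
Convexity gives $p^\top G(x)(x-y)\ge p^\top(g(x)-g(y))$, and (3) follows by addition. For (4), use $\lambda^{*\top}g(x)\ge\lambda^{*\top}G(x^*)(x-x^*)=-\nabla f(x^*)^\top(x-x^*)$. ∎

A *schedule* is a sequence $\alpha_k\in(0,\rho]$ with $\sum\alpha_k=\infty$. Define
$$S_k=\sum_{j<k}\alpha_j,\qquad Q_k=\sum_{j<k}\alpha_j^2,\qquad \Sigma(b)=\sum_{k\ge0}\alpha_ke^{-b^2Q_k/2},$$
and define $B_\star\in[0,\infty]$ by
$$B_\star^2=\limsup_{k\to\infty}\frac{2\ln S_k}{Q_k}.\tag{5}$$
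Part (a) below is one half of Cahen's formula for the abscissa of convergence of a Dirichlet series [10].

**Lemma 2.** Let $b>0$.

(a) If $b<B_\star$, then $\Sigma(b)=\infty$.

(b) If the schedule is nonincreasing, and either $b>B_\star$ or $\Sigma(b)<\infty$, then $Q_k\to\infty$ and $\inf_k\alpha_ke^{b^2Q_k/2}>0$.

*Proof.* (a) Take $b<b_1<B_\star$. Infinitely many $k$ satisfy $b_1^2Q_k\le2\ln S_k$. For these, $\Sigma(b)\ge S_ke^{-b^2Q_k/2}\ge S_k^{1-b^2/b_1^2}$, which is unbounded.

(b) Either hypothesis gives $S_k\le Ce^{b^2Q_k/2}$, so $Q_k\to\infty$. Let $k'$ be the first index with $Q_{k'}\ge Q_k+1$. Then
$$1\le Q_{k'}-Q_k\le\alpha_kS_{k'}\le C\alpha_ke^{b^2(Q_k+1+\rho^2)/2}.\qquad∎$$

## III. Main Results

### A. Convergence Results

**Assumption 1.** The gradient $\nabla f$ is $l$-Lipschitz. Each $g_i$ is convex with Lipschitz gradient, and $\|G(x)\|\le B$ for all $x$, where $B>0$.

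This assumption is combined with either of the next two.

**Assumption 2.** There is a KKT point $z^*$ with the following properties. The gradients $\nabla g_i(x^*)$, $i\in\mathcal I:=\{i:g_i(x^*)=0\}$, are linearly independent, and for some $\mu>0$ and all $x$,
$$(\nabla f(x)-\nabla f(x^*))^\top(x-x^*)\ge\mu\|x-x^*\|^2.$$

**Assumption 3.** The function $f$ is convex, Slater's condition holds, and the solution set of (1) is nonempty and bounded.

Assumptions 1 and 2 are the setting of [5], whose constant $B_g$ is an admissible value of $B$. They allow nonconvex $f$, and by (4) and linear independence they give $Z^*=\{z^*\}$. Assumption 3 allows linear objectives.

**Definition 1.** A schedule is *$B$-safe* if $\operatorname{dist}(z_k,Z^*)\to0$ for every initial point and every problem satisfying Assumption 1 together with Assumption 2 or 3.

All negative results use one scalar problem:
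$$\min_x\ \tfrac12(x-3)^2\quad\text{s.t.}\quad B(\psi(x)-2)\le0,\qquad
\psi(x)=\begin{cases}(1+x^2)/2,&|x|\le1,\\ |x|,&|x|>1.\end{cases}\tag{6}$$
It satisfies all three assumptions, with $z^*=(2,1/B)$. Since $r\ge g\ge-2B$, its iterates obey
$$\lambda_k\ge\lambda_0-2BS_k.\tag{7}$$
Thus summable stepsizes cannot work from every initial point, and nothing was lost by excluding them.

**Theorem 1.**

(i) If $\alpha_k\to0$ and $B<B_\star$, the schedule is $B$-safe. Under Assumptions 1 and 2, moreover,
$$\|z_k-z^*\|\le C(z_0)\,e^{-\gamma S_k},\tag{8}$$
where $\gamma>0$ depends only on the problem and $\rho$.

(ii) If the schedule is nonincreasing and $B>B_\star$, then problem (6) has an initial point with $|x_0|\le1$ from which $\lambda_k\to\infty$.

A nonincreasing schedule with $B_\star>0$ tends to zero. Consequently, a nonincreasing schedule is $B$-safe for every $B$ if and only if
$$\liminf_{k\to\infty}\frac{\sum_{j<k}\alpha_j^2}{\ln\sum_{j<k}\alpha_j}=0.$$

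The next result covers the critical case $B=B_\star$.

**Theorem 2.** Suppose that $\sum\alpha_k^3<\infty$.

(i) If $\Sigma(B)=\infty$, the conclusions of Theorem 1(i) hold.

(ii) If $\Sigma(B)<\infty$, the schedule is nonincreasing, and $1/\alpha_{k+1}-1/\alpha_k\to0$, the conclusion of Theorem 1(ii) holds.

**Theorem 3.**

(i) The schedule $\alpha_k=\min\{\rho,a/\sqrt{k+1}\}$ is $B$-safe if and only if $aB\le1$. In that case, under Assumptions 1 and 2, $\|z_k-z^*\|\le C(z_0)e^{-2\gamma a\sqrt k}$.

(ii) For this schedule with $aB<1$, under Assumptions 1 and 2, an accuracy $\|z_k-z^*\|\le\varepsilon\le1$ holds whenever
$$k\ge C\Big(1+d_0^{\,2/(1-a^2B^2)}+\ln^2\frac1\varepsilon\Big).\tag{9}$$
On problem (6), the exponent of $d_0$ cannot be lowered.

(iii) Every nonincreasing schedule that converges on (6) from all initial points satisfies
$$\liminf_{k\to\infty}S_k/\sqrt k\le2/B,$$
a value attained in (i) by $a=1/B$. For every such schedule, some trajectory of (6) has $\|z_k-z^*\|\ge e^{-C\sqrt k}$ infinitely often.

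**Remark 1.** The threshold involves neither the objective, the penalty parameter, the curvature of $g$, nor the dimensions. Its origin can be seen on (6). When $\alpha_k\lambda_k$ is large, $x_k$ oscillates with amplitude about $\alpha_kB\lambda_k/2$, so that
$$\lambda_{k+1}\approx(1+B^2\alpha_k^2/2)\lambda_k-2B\alpha_k.$$
The series $\Sigma(B)$ measures whether the last term can overcome the growth. The main obstacle to a proof of divergence is that a drop in the stepsize can send $x_k$ into $[-1,1]$, where the growth stops.

**Remark 2.** Constant stepsizes have $B_\star=0$, so each of them diverges on (6) from some initial point. In [5], $d_0$ enters the stepsize bound only through inactive constraints, and (6) has none. A dependence on $d_0$ is therefore needed in that case too, because the Lipschitz constant of $\nabla_xL(\cdot,\lambda)$ grows with $\lambda$ (compare [2, Lemma 2]). The proofs below do not use the estimates of [5].

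### B. Proof of Theorems 1(i) and 2(i)

Both Assumption 2 and Assumption 3 provide $\bar x$ and $\sigma>0$ with $g_i(\bar x)\le-\sigma$ for all $i$. Under Assumption 2, it suffices to move slightly from $x^*$ in a direction that decreases all active constraints. Bounding multipliers through a Slater point is a classical idea; see [6]. Set
$$\bar z=(\bar x,0),\qquad D(z)=\|z-\bar z\|,\qquad E(z)=\|\nabla f(x)\|+(1+\rho B)\|r\|.$$
Since $p=\lambda+\rho r$,
$$\|F(z)\|\le BD(z)+E(z)\le C(1+D(z)).\tag{10}$$
Write $z_+=z-\alpha F(z)$.

**Lemma 3.** There are $\eta,R,\bar\alpha>0$ such that
$$\langle F(z),z-\bar z\rangle\ge2\eta\big(D(z)+E(z)^2\big)-\eta R\quad\text{for all }z,\tag{11}$$
and the following holds for $\alpha\le\bar\alpha$. The map $z\mapsto z_+$ sends $\Omega=\{D\le2R\}$ into itself, and for $D(z)\ge R$,
$$D(z_+)\le(1+h(\alpha))D(z)-\eta\alpha,\qquad h(\alpha)=\tfrac12B^2\alpha^2(1+\alpha/\eta).\tag{12}$$

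*Proof.* The first step is the inequality
$$\nabla f(x)^\top(x-\bar x)+\tfrac\rho2\|r\|^2\ge c\big(\|x-\bar x\|+\|\nabla f(x)\|^2\big)-C.\tag{13}$$
Under Assumption 2, the first term is at least $\frac\mu2\|x-x^*\|^2-C$. Then (13) follows because $\nabla f$ is Lipschitz.

Under Assumption 3, smoothness and convexity give
$$\nabla f(x)^\top(x-\bar x)\ge f(x)-f(\bar x)+\tfrac1{2l}\|\nabla f(x)-\nabla f(\bar x)\|^2.$$
Also $\|r\|\ge\|[g(x)]_+\|$. It is thus enough to show that the convex function $\phi=f+\frac\rho2\|[g]_+\|^2$ has bounded sublevel sets, since then $\phi\ge c\|x-\bar x\|-C$.

Otherwise, $\phi$ is nonincreasing on a ray $x^*+tv$, $v\ne0$, issuing from a solution. As $f$ has an affine minorant, $[g_i(x^*+tv)]_+=O(\sqrt t)$. By convexity, each $g_i$ is then nonincreasing on the ray. So the ray is feasible and $f\le f(x^*)$ on it, contradicting boundedness of the solution set. This proves (13).

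By (3), the left side of (11) is at least $\nabla f(x)^\top(x-\bar x)+\sigma\|p\|+\rho\|r\|^2$. Combining this with (13) and $\|\lambda\|\le\|p\|+\rho(1+\|r\|^2)$ gives (11).

Now let $D=D(z)\ge R$ and $\alpha\le\eta$. By (10), (11) and Young's inequality,
$$\begin{aligned}D(z_+)^2&\le D^2-2\alpha\eta(D+E^2)+\alpha^2\big[(1+\alpha/\eta)B^2D^2+(1+\eta/\alpha)E^2\big]\\&\le(1+2h(\alpha))D^2-2\alpha\eta D.\end{aligned}$$
The bound $D(z_+)\le(D(z_+)^2+D^2)/(2D)$ gives (12).

Finally, choose $\bar\alpha\le\eta$ so small that, for $\alpha\le\bar\alpha$, both $2Rh(\alpha)\le\eta\alpha$ and $\alpha\|F\|\le R$ on $\{D\le R\}$. Then $\Omega$ is invariant. ∎

Note that (11) implies $Z^*\subset\Omega$. The next lemma uses a Lyapunov function of the type introduced in [1] and employed in [2], [5].

**Lemma 4.** Under Assumptions 1 and 2, after decreasing $\bar\alpha$, there are $\gamma>0$ and a quadratic function $V$ with $\frac12\|z-z^*\|^2\le V(z)\le\frac32\|z-z^*\|^2$ such that
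$$V(z_+)\le(1-2\gamma\alpha)V(z)\qquad(z\in\Omega,\ \alpha\le\bar\alpha).$$

*Proof.* Write $e=z-z^*=(\tilde x,\tilde\lambda)$, $J=G(x^*)$, and $N^2=\|\tilde x\|^2+\|r\|^2+\|\tilde\lambda_{\mathcal I^c}\|^2$. On $\Omega$ the vector $p$ is bounded, so $-p^\top g(x^*)\ge c\|p_{\mathcal I^c}\|^2$. Since $\tilde\lambda_{\mathcal I^c}=p_{\mathcal I^c}-\rho r_{\mathcal I^c}$, inequality (4) gives $\langle F,e\rangle\ge cN^2$. Furthermore,
$$\nabla_xL=\nabla f(x)-\nabla f(x^*)+(G(x)-J)^\top p+J^\top(\tilde\lambda+\rho r)=J_{\mathcal I}^\top\tilde\lambda_{\mathcal I}+v,$$
with $\|v\|\le CN$ on $\Omega$. For $V=\|e\|^2+2\delta\tilde\lambda_{\mathcal I}^\top J_{\mathcal I}\tilde x$,
$$\begin{aligned}\tfrac12\nabla V^\top F&=\langle F,e\rangle+\delta\tilde\lambda_{\mathcal I}^\top J_{\mathcal I}\nabla_xL-\delta r_{\mathcal I}^\top J_{\mathcal I}\tilde x\\&\ge(c-C\delta)N^2+\tfrac\delta2\|J_{\mathcal I}^\top\tilde\lambda_{\mathcal I}\|^2.\end{aligned}$$
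Fix a small $\delta\in(0,1/(2B)]$. By linear independence, the right side is at least $c\|e\|^2$. Since $\|F\|\le C\|e\|$ on $\Omega$,
$$V(z_+)\le V(z)-(2c\alpha-C\alpha^2)\|e\|^2,$$
which gives the claim. ∎

*Entry into $\Omega$.* Choose $K$ with $\alpha_k\le\bar\alpha$ for $k\ge K$, and put $\Pi_k=\exp\sum_{j=K}^{k-1}h(\alpha_j)$. In Theorem 1(i), take $b\in(B,B_\star)$. In Theorem 2(i), take $b=B$. In both cases,
$$\Sigma(b)=\infty,\qquad \Pi_{j+1}\le Ce^{b^2Q_j/2}.$$

Let $k_1\le\infty$ be the first index $k\ge K$ with $z_k\in\Omega$. For $K\le j<k_1$, (12) yields
$$\frac{D(z_{j+1})}{\Pi_{j+1}}\le\frac{D(z_j)}{\Pi_j}-\frac{\eta\alpha_j}{\Pi_{j+1}}.$$
By (10), $D(z_K)\le C(1+d_0)$. Summation therefore gives
$$\sum_{j<k_1}\alpha_je^{-b^2Q_j/2}\le C(1+d_0).\tag{14}$$
Hence $k_1$ is finite, and the iterates remain in $\Omega$ afterwards.

*Convergence under Assumption 2.* Lemma 4 gives
$$\|z_k-z^*\|\le Ce^{-\gamma(S_k-S_{k_1})}\qquad(k\ge k_1),\tag{15}$$
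and (8) follows.

*Convergence under Assumption 3.* This step follows the ODE method [11] and uses only boundedness of the iterates and $\alpha_k\to0$. Let $z_{k_i}\to z_\infty$. Interpolate the iterates linearly, placing $z_k$ at time $S_k$, and shift time by $S_{k_i}$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded solution of $\dot\zeta=-F(\zeta)$ on all of $\mathbb R$, with $\zeta(0)=z_\infty$.

For every $z^*\in Z^*$, (4) gives
$$\tfrac{d}{dt}\|\zeta-z^*\|^2\le-2\rho\|r\|^2,\qquad\text{while}\qquad \tfrac d{dt}L(\zeta)=2\|r\|^2-\|F\|^2.\tag{16}$$
Thus $\int_{\mathbb R}\|r\|^2$ is finite, and so is $\int_{\mathbb R}\|F\|^2$. There are consequently times $t_i\to-\infty$ with $\zeta(t_i)\to z'\in Z^*$. Since $\|\zeta(t)-z'\|$ is nonincreasing, $\zeta\equiv z'$. Every cluster point $z_\infty$ therefore lies in $Z^*$. ∎

### C. Proof of Theorem 1(ii)

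In this subsection and the next, the problem is (6) and the schedule is nonincreasing. Constants implied by $O(\cdot)$ depend only on $B$ and $\rho$.

For $\lambda\ge2\rho B$, one step is the map $T_\alpha$ given by
$$x_+=x-\alpha(x-3)-\alpha(\lambda+\rho g(x))g'(x),\qquad\lambda_+=\lambda+\alpha g(x).$$
Put $u=|x|$, $c_0=1+\rho B^2$ and $c_1=3+2\rho B^2$. When $u>1$,
$$u_+=|\alpha q-u|,\qquad\lambda_+=\lambda+\alpha B(u-2),\qquad q=B\lambda+c_0u+\xi,\tag{17}$$
where $\xi=-2\rho B^2-3\operatorname{sgn}x$ satisfies $|\xi|\le c_1$.

The first lemma allows a trajectory to be specified at a late time.

**Lemma 5.** Fix $K\ge1$. If $\lambda$ is large enough and $|x|\le\alpha_KB\lambda/2$, then $z_K=(x,\lambda)$ for some initial point with $|x_0|\le1$ and $\lambda\le\lambda_0\le\lambda+2BS_K$.

*Proof.* Let $j<K$ and $y\in[-1,1]$. The image of $(y,\lambda-\alpha_jg(y))$ under $T_{\alpha_j}$ has second coordinate $\lambda$. Its first coordinate is continuous in $y$ and equals $\mp\alpha_jB\lambda+O(1)$ at $y=\pm1$. Since $\alpha_j\ge\alpha_K$, it takes the value $x$.

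The resulting preimage has multiplier in $[\lambda,\lambda+2B\alpha_j]$ and again satisfies the hypothesis. Apply this for $j=K-1,\dots,0$. ∎

*The case $\alpha_k\downarrow\alpha_\infty>0$.* Take $z_K=(3,\Lambda)$ with $\Lambda$ large. It suffices to keep $u_k\ge3$, because then $\lambda_{k+1}\ge\lambda_k+\alpha_\infty B$.

If $c_0\alpha_\infty\ge1$, take $K=1$. Then (17) gives $u_{k+1}\ge\alpha_\infty(B\Lambda-c_1)\ge3$ inductively.

Otherwise, choose $K\ge1$ with $c_0\alpha_K<1$ and $\Delta:=\alpha_\infty-(1-c_0\alpha_\infty)\alpha_K>0$. If $\lambda_k\ge\Lambda$ and $3\le u_k\le\alpha_K(B\lambda_k+c_1)$, then
$$3\le\Delta B\lambda_k-2\alpha_Kc_1\le\alpha_kq_k-u_k\le\alpha_K(B\lambda_k+c_1).$$
So the same bounds hold at $k+1$, which settles this case.

*The case $\alpha_k\to0$.* Fix $b\in(0,B)$ and define
$$\theta=\frac{1-b^2/B^2}{5},\qquad\beta=\min\Big\{\frac{\theta B}{2c_0},\sqrt{\frac\theta2}\Big\},\qquad\hat\alpha=\min\Big\{\frac1{2c_0},\frac\beta{4B}\Big\},$$
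$$W(z)=\lambda^2+(1-\theta)x^2,\qquad\mathcal C_\alpha=\{(x,\lambda):|x|\le\beta\lambda,\ \alpha\lambda\ge H\}.$$
Let $\chi(z)=1$ if $|x|\le1$, and $\chi(z)=0$ otherwise.

**Lemma 6.** For all sufficiently large $H$, the following holds for every $\alpha\le\hat\alpha$.

(a) If $z\in\mathcal C_\alpha$, then $|x_+|\le\beta\lambda_+$ and $\lambda_+\le2\lambda$.

(b) If $z\in\mathcal C_\alpha$, then $\ln\big(W(z_+)/W(z)\big)\ge\alpha^2B^2(1-4\theta-\chi(z))$.

(c) $T_\alpha$ is injective on each of the pieces $x<-1$, $|x|\le1$ and $x>1$ of $\mathcal C_\alpha$. It multiplies area by at least $1/2$ on the outer pieces, and by at least $BH/2$ on the middle one.

*Proof.* On $\mathcal C_\alpha$ one has $\lambda\ge H$. For large $H$ and $u>1$, this gives
$$(1-\theta/2)B\lambda\le q\le(1+\theta)B\lambda.\tag{18}$$

(a) From $-2B\le g(x)\le Bu$ it follows that $\lambda-2\alpha B\le\lambda_+\le2\lambda$. If $u>1$, then $u_+\le\max\{u-\alpha B\lambda/2,\,2\alpha B\lambda\}$. If $u\le1$, then $u_+\le1+\alpha(B\lambda+4)\le2\alpha B\lambda$. Since $4\alpha B\le\beta$, both cases give
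$$u_+\le\beta\lambda-\alpha B\lambda/2\le\beta(\lambda-2\alpha B)\le\beta\lambda_+.$$

(b) For $u>1$, (17) gives
$$W(z_+)-W(z)\ge2\alpha u\big(B\lambda-(1-\theta)q\big)+(1-\theta)\alpha^2q^2-4\alpha B\lambda.$$
By (18), the first term is nonnegative, and the others add up to at least $\big(1-2\theta-\frac4{BH}\big)\alpha^2B^2\lambda^2$. Since $\lambda^2\ge(1-\theta/2)W(z)$, for large $H$,
$$W(z_+)/W(z)\ge1+(1-3\theta)\alpha^2B^2.$$
For $u\le1$ and large $H$,
$$W(z_+)-W(z)\ge-4\alpha B\lambda-1\ge-\theta\alpha^2B^2W(z).$$
Both cases are finished by $\alpha^2B^2\le\theta$ and the inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$.

(c) On each outer piece, $T_\alpha$ is affine with determinant $1-c_0\alpha+\alpha^2B^2\ge1/2$. On the middle piece, it is the area-preserving shear $(x,\lambda)\mapsto(x,\lambda_+)$ followed by $(x,\lambda_+)\mapsto(x_+,\lambda_+)$, where
$$x_+=x-\alpha(x-3)-\alpha Bx\big(\lambda_++(\rho-\alpha)g(x)\big).$$
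For fixed $\lambda_+$, the derivative in $x$ is $-\alpha B\lambda_++O(1)\le-BH/2$ throughout $[-1,1]$. This gives both injectivity and the area bound. ∎

Visits to the middle piece interrupt growth, but they also expand area so strongly that few trajectories can make many of them. The next proof compares this expansion with the number of itineraries, a device familiar from hyperbolic dynamics [12].

**Lemma 7.** There are $K\ge1$ and $H>0$ such that every sufficiently large $\Lambda$ admits a trajectory with $|x_0|\le1$, $0\le\lambda_0\le3\Lambda$, and the following property. With
$$\Lambda_k:=\tfrac12\Lambda e^{b^2(Q_k-Q_K)/2},$$
one has $\lambda_k\ge\Lambda_k$ for every $k\ge K$ such that $\alpha_j\Lambda_j\ge H$ for all $K\le j<k$.

*Proof.* Choose $K\ge1$ with $\alpha_K\le\hat\alpha$, and put $\omega=\alpha_KB/2\le\beta$. The rectangle
$$\mathcal E=[-\omega\Lambda,\omega\Lambda]\times[\Lambda,2\Lambda]$$
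has area $2\omega\Lambda^2$. By Lemma 5, for large $\Lambda$ each of its points equals $z_K$ for an initial point of the required kind.

For $t\ge1$, let $\mathcal E_t$ consist of those $z_K\in\mathcal E$ for which $z_j\in\mathcal C_{\alpha_j}$ for all $K\le j<K+t$ and more than $\theta t$ of these iterates lie in the middle piece. Split $\mathcal E_t$ into at most $3^t$ parts according to the sequence of pieces visited.

Take $H\ge2/B$ large enough for Lemma 6. On each part, the map $z_K\mapsto z_{K+t}$ is injective and multiplies area by at least $2^{-t}(BH/2)^{\theta t}$. Its image lies in the triangle $\{|x|\le\beta\lambda,\ \lambda\le2^{t+1}\Lambda\}$, of area $4^{t+1}\beta\Lambda^2$. Therefore
$$\operatorname{area}(\mathcal E_t)\le4\beta\Lambda^2\big(24\,(BH/2)^{-\theta}\big)^t.$$
Choose $H$, independently of $\Lambda$, so that these bounds sum to at most $\omega\Lambda^2$. Then pick $z_K\in\mathcal E\setminus\bigcup_t\mathcal E_t$.

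Suppose that $z_j\in\mathcal C_{\alpha_j}$ for $K\le j<k$, which is vacuous for $k=K$. By the choice of $z_K$,
$$\sum_{j=K}^{i-1}(\chi(z_j)-\theta)\le0\qquad(K\le i\le k).$$
Because $\alpha_j^2$ is nonincreasing, summation by parts gives $\sum_{j=K}^{k-1}\alpha_j^2\chi(z_j)\le\theta(Q_k-Q_K)$. Lemma 6(b) and $(1-5\theta)B^2=b^2$ then yield
$$W(z_k)\ge\Lambda^2e^{b^2(Q_k-Q_K)}.$$
Also $|x_k|\le\beta\lambda_k$ by Lemma 6(a), so $W(z_k)\le2\lambda_k^2$ and $\lambda_k\ge\Lambda_k$. If $\alpha_k\Lambda_k\ge H$, then $z_k\in\mathcal C_{\alpha_k}$, and the induction continues. ∎

To finish, take $b\in(B_\star,B)$. By Lemma 2(b), a large $\Lambda$ ensures $\alpha_k\Lambda_k\ge H$ for all $k\ge K$, and $Q_k\to\infty$. Lemma 7 gives $\lambda_k\ge\Lambda_k\to\infty$. ∎

### D. Proof of Theorem 2(ii)

Here a trajectory is constructed that avoids the middle piece after time $K$. Put
$$\tau_k=\frac1{\alpha_{k+1}}-\frac1{\alpha_k},\qquad w_k=\frac{u_k}{\alpha_kB\lambda_k},\qquad t_k=w_k-\frac12-\frac{c_0\alpha_k}4,$$
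and now let $\Lambda_k=\frac14\Lambda e^{B^2(Q_k-Q_K)/2}$. The constants $H$ and $K$ are chosen large first, and $\Lambda$ afterwards. By Lemma 2(b), $\Lambda_k\to\infty$, and it can be arranged that $\alpha_k\Lambda_k\ge H$ for all $k\ge K$.

Using Lemma 5, take $z_K=(\alpha_KB\Lambda/2,\Lambda)$. It suffices to prove
$$|t_k|\le1/8,\qquad\lambda_k\ge\Lambda_k\qquad(k\ge K).\tag{19}$$
This holds at $K$ once $c_0\alpha_K\le1/2$. Assume it up to $k$. Then $3/8\le w_k\le3/4$, $u_k>1$ and $1/\lambda_k\le\alpha_k/H$. By (17),
$$w_{k+1}=(1+\alpha_k\tau_k)\,\frac{1-(1-c_0\alpha_k)w_k+\xi_k/(B\lambda_k)}{1+\alpha_k^2B^2w_k-2\alpha_kB/\lambda_k}.$$
Since $0\le\alpha_k-\alpha_{k+1}\le\tau_k\alpha_k^2$, this becomes
$$t_{k+1}=-(1-c_0\alpha_k)t_k+O\big(\alpha_k(\alpha_k+\tau_k+1/H)\big).$$
For large $H$ and $K$, the error is at most $c_0\alpha_k/8$ in absolute value. Hence $|t_{k+1}|\le1/8$.

For $K\le j\le k$, (17) also gives
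$$\|z_{j+1}\|^2-\|z_j\|^2\ge\alpha_j^2q_j^2-2\alpha_j(c_0u_j^2+\xi_ju_j+2B\lambda_j).$$
Using $u_j\le\alpha_jB\lambda_j$ and $q_j\ge B\lambda_j-c_1$, one obtains
$$\ln\|z_{j+1}\|\ge\ln\|z_j\|+\tfrac12B^2\alpha_j^2-O(\alpha_j^3+\alpha_j/\Lambda_j).$$
The errors sum to
$$O\Big(\sum_{j\ge K}\alpha_j^3+\Lambda^{-1}e^{B^2Q_K/2}\,\Sigma(B)\Big),$$
which is at most $\ln2$ when $K$ and then $\Lambda$ are large. Thus $\|z_{k+1}\|\ge2\Lambda_{k+1}$. Finally, $u_{k+1}\le\alpha_{k+1}B\lambda_{k+1}\le\lambda_{k+1}$, so $\lambda_{k+1}\ge\Lambda_{k+1}$. This proves (19). ∎

### E. Proof of Theorem 3

(i) For this schedule, $S_k=2a\sqrt k+O(1)$, $Q_k=a^2\ln k+O(1)$ and $\sum\alpha_k^3<\infty$. Thus $B_\star=1/a$, and the terms of $\Sigma(B)$ have exact order $k^{-(1+a^2B^2)/2}$. Theorem 2(i) applies if $aB\le1$, and Theorem 1(ii) applies if $aB>1$.

(ii) Inequality (14) with $b=B$ gives $k_1\le C(1+d_0)^{2/(1-a^2B^2)}$. By (15), accuracy $\varepsilon$ holds once $\sqrt k\ge\sqrt{k_1}+C(1+\ln(1/\varepsilon))$. This proves (9).

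For sharpness, apply Lemma 7 with any $b<B$. Here $\alpha_j\Lambda_j\ge c\Lambda j^{-(1-a^2b^2)/2}$, so
$$\lambda_k\ge\Lambda/2\qquad\text{for }K\le k\le c\Lambda^{2/(1-a^2b^2)}.$$
For large $\Lambda$, the error exceeds $1$ at these times, while $d_0\le4\Lambda$. Letting $b\uparrow B$ excludes every smaller exponent.

(iii) Theorem 1(ii) gives $B_\star\ge B$, and hence $\alpha_k\to0$. Suppose that $S_k\ge s\sqrt k$ for all large $k$, with $s>0$. Hardy's inequality [13] states that $\sum_{j=1}^k(S_j/j)^2\le4Q_k$. It yields
$$Q_k\ge\tfrac14s^2\ln k-C.$$
The Cauchy–Schwarz inequality gives $2\ln S_k\le\ln k+\ln Q_k$. By (5), $B_\star\le2/s$, so $s\le2/B$.

For the last assertion, write
$$\nabla_xL=f'(x)-f'(x^*)+g'(x)(p-\lambda^*)+(g'(x)-g'(x^*))\lambda^*.$$
Since $p$ and $r$ are globally Lipschitz in $z$, there is $M$ with $\|F(z)\|\le M\|z-z^*\|$ for all $z$. Choose $K$ with $M\alpha_K\le1/2$. By (7), a large $\lambda_0$ ensures $z_K\ne z^*$. For $k\ge K$,
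$$\|z_k-z^*\|\ge\|z_K-z^*\|\prod_{j=K}^{k-1}(1-M\alpha_j)\ge\|z_K-z^*\|e^{-2MS_k}.$$
Since $S_k\le3\sqrt k/B$ infinitely often, the claim follows. ∎

## IV. Examples

The table applies Theorems 1 and 2 to nonincreasing schedules given by the listed formulas for large $k$.

| $\alpha_k$ | $B_\star$ | $B$-safe |
|---|---|---|
| $ak^{-s}$, $0\le s<1/2$ | $0$ | for no $B$ |
| $ak^{-1/2}$ | $1/a$ | if and only if $aB\le1$ |
| $B^{-1}k^{-1/2}(1+s/\ln k)^{1/2}$, $s\ge0$ | $B$ | if and only if $s\le2$ |
| $k^{-1/2}/\ln\ln k$ | $\infty$ | for every $B$ |
| $ak^{-s}$, $1/2<s\le1$ | $\infty$ | for every $B$ |

In the third row, the terms of $\Sigma(B)$ have exact order $k^{-1}(\ln k)^{-s/2}$. The fourth schedule is not square summable and needs no problem data. Under Assumptions 1 and 2 it gives the rate $\exp(-c\sqrt k/\ln\ln k)$.

The final example shows that monotonicity cannot be removed from Theorem 1(ii). Consider a schedule made of cycles $i=i_0,i_0+1,\dots$. Cycle $i$ consists of $N_i=\lceil\exp(e^{i^2})\rceil$ steps of length $1/N_i$, followed by one step of length $i^{-1/4}$. The index $i_0$ is chosen so that all steps are at most $\rho$. During cycle $i$, $S_k\le2i$ and $Q_k\ge2\sqrt i-C$, so $B_\star=0$.

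**Proposition 1.** If Assumptions 1 and 3 hold and $f$ is strongly convex, this schedule gives $\operatorname{dist}(z_k,Z^*)\to0$ from every initial point.

*Proof.* By the last step of Section III-B, it suffices to prove boundedness. Constants may now depend on $z_0$.

Let $y_i$ be the state at the start of cycle $i$, and let $\zeta(t)=(x(t),\lambda(t))$ solve $\dot\zeta=-F(\zeta)$ on $[0,1]$ with $\zeta(0)=y_i$. By (10), this solution and the iterates of the cycle stay in a ball of radius $e^{Ci}$. On that ball, $F$ is bounded and Lipschitz with constants of the same form. The error bound for Euler's method gives
$$y_{i+1}=\zeta(1)-i^{-1/4}F(\zeta(1))+O(e^{-i^2}).\tag{20}$$

Put $A=\int_0^1(1+D(\zeta)+E(\zeta)^2)\,dt$. Choose times $s\in[0,\frac13]$ and $t\in[\frac23,1]$ at which $E^2\le3A$. Since $L$ is convex-concave,
$$L(\zeta(\tau))-L(\zeta(t))\le-\tfrac12\tfrac d{d\tau}\|x(\tau)-x(t)\|^2+r(t)^\top(\lambda(\tau)-\lambda(t)).$$
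Integrating over $[s,t]$ and using the identity in (16) gives
$$\int_s^t(\tau-s)\big(\|F\|^2-2\|r\|^2\big)d\tau\le\tfrac12\|x(s)-x(t)\|^2+\|r(t)\|\int_0^1\|r\|\,d\tau\le CA.$$
The last inequality uses $\|x(s)-x(t)\|\le C\|\nabla f(x(s))-\nabla f(x(t))\|$. Because $F$ is monotone, $\|F(\zeta)\|$ is nonincreasing. Hence $\|F(\zeta(1))\|^2\le CA$.

Applying (11) along the flow and to the step in (20) now gives, for large $i$,
$$D(y_{i+1})^2\le D(y_i)^2-4\eta A+Ci^{-1/2}A+C\le D(y_i)^2-3\eta A+C.$$
Also, $\|\zeta-z^*\|$ is nonincreasing, so $D(\zeta(1))\le CA$ and therefore $D(y_{i+1})\le CA$. Thus either $D(y_{i+1})\le D(y_i)$, or $A$ and $D(y_{i+1})$ are bounded by a constant.

The sequence $y_i$ is therefore bounded. So are the intermediate iterates, which follow $\zeta$ with vanishing error. ∎

## V. Conclusion

For nonincreasing stepsizes, the guarantee that Aug-PDG converges from every initial point has the sharp threshold $B=B_\star$. A series test decides the critical case for regular schedules. Under Assumptions 1 and 2, the stepsizes $1/(B\sqrt k)$ attain the best order of convergence available to globally convergent nonincreasing schedules, namely $e^{-\Theta(\sqrt k)}$.

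The lower bounds concern stepsizes fixed in advance and do not apply to line searches or other feedback rules. Proposition 1 shows that a nonmonotone schedule can converge beyond the threshold. Whether such a schedule can also improve the order $\sqrt k$ remains open.
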